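# WHEN MODEL VALIDATION SELECTS THE MINIMAX MODEL: THE GAUSSIAN CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cho and Kasa's validation procedure, an agent whose actions affect the data keeps his model until its relative entropy exceeds, by a threshold, the value recorded when the model was adopted. He then refits it. We determine where this procedure spends its time in a class of economies. Shocks are Gaussian with known covariance, and the model places linear overidentifying restrictions on the mean. The true mean is a bounded continuous function of the model in use and of a finite omitted state, whose probabilities are bounded away from zero.

Call a model *minimax* if it minimizes the worst case, over omitted states, of the relative entropy of the data that its own use generates. Suppose some policy and state produce data that no model fits this well. We prove that, for every gain and every threshold, the agent then spends asymptotically all of his time near the minimax models. These need not be self-confirming equilibria. Under the opposite strict inequality, no model is selected. If data are discarded at each rejection, minimax selection needs no such condition, in the limit of small gains, small thresholds and long exponential horizons. Validation with a reference value is therefore not equivalent to constant-gain learning.

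JEL Classification Numbers: C12, D83, E59

## 1. Introduction

Macroeconomists give two warnings to a policymaker who fits a model and then acts on it. Lucas [17] warns that the data will change once the model is used. Hansen and Sargent [13] warn that the model omits something, and recommend judging it by a worst case. An adaptive learner ignores both warnings. If his beliefs settle down, they do so at a self-confirming equilibrium, which is the best fit to the data he currently sees [7, 21]. Another model may fit its *own* data much better, but he never makes that comparison.

Cho and Kasa [3] proposed a more realistic description of such a policymaker. He tests his model continually and revises it only after a rejection. In their general procedure, equations (3.19)–(3.20) of [3], the test compares current relative entropy with a *reference value*, the relative entropy attained when the model was fitted. This allows for the fact that a restricted model never fits perfectly. They argue that, as the test becomes stringent, the procedure inherits the behavior of constant-gain learning, including the escape dynamics of [5]. Its behavior at a fixed threshold is left open. They also ask how validation might produce a robust reference model, and suggest adding a malevolent player for this purpose.

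This paper finds the long-run behavior of that procedure in overidentified Gaussian economies with known covariance and bounded feedback. Let $P_{\gamma,z}$ be the distribution of the data when the agent acts on model $\gamma$ and an omitted state, with finitely many possible values, equals $z$. Let $Q_\gamma$ be the distribution that the model predicts, and let $I$ denote relative entropy. Our main result is that validation solves

$$\min_\gamma\ \max_z\ I(P_{\gamma,z}\,\|\,Q_\gamma), \tag{1.1}$$

provided that

$$\sup_{\gamma,z}\ \min_{\gamma'} I(P_{\gamma,z}\,\|\,Q_{\gamma'})\ >\ \min_\gamma\ \max_z\ I(P_{\gamma,z}\,\|\,Q_\gamma). \tag{1.2}$$

That is, the fraction of time spent near the global minimizers of (1.1) tends to one almost surely. If (1.2) is strictly reversed, the dynamics concentrate nowhere.

The parameter $\gamma$ appears in both arguments of (1.1), and the criterion is a worst case. Thus an agent who ignores both warnings ends up choosing his model as if he had heeded both. No stability or convexity condition is needed, and neither the gain nor the threshold has to be small. Without omitted states, (1.2) holds whenever some self-confirming equilibrium fails to solve (1.1).

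The convergence we establish is very slow, so we also study the horizons $e^{S/a}$ on which learning with a small gain $a$ produces escapes. Without omitted states, and at any positive threshold, validation started at an imperfectly fitting self-confirming equilibrium does not escape on any such horizon. Hence the equivalence of escape times proposed in [3] fails. If instead the agent discards his data at each rejection, minimax selection already appears on these horizons, for large $S$ and small gain and threshold, whether or not (1.2) holds.

Earlier work on testing and misspecification is organized around equilibrium. The published version of Cho and Kasa's paper [4] uses a different test, and finds a dominant model through large deviations from self-confirming equilibria. The hypothesis testers of Foster and Young [9] and Norman [19] spend most of their time near Nash or rational expectations equilibria. Esponda and Pouzo [6] and Ba [1] describe the persistence of misspecified Bayesian beliefs by equilibrium conditions. In Lanzani [16] a concern for robustness responds to fit, but it is part of the agent's preferences. Our agent has no such concern.

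Without omitted states, (1.1) defines what Perdomo et al. [20] call a *performative optimum*. Repeated refitting leads instead to performatively stable points, when it converges; see [8, 14] for recent results. Algorithms that find optima, such as [15, 18], explore deliberately or estimate the feedback. Our agent does neither.

Three ingredients have precedents elsewhere. Comparing current loss with in-sample loss is the idea behind forecast breakdown tests [11]. Gilboa and Schmeidler [12] show that suitably adjusted aspirations can turn satisficing into optimization. The domination of time averages by rare, long-lived states is the mechanism of Bouchaud's trap model [2].

Section 2 presents a Phillips curve example. Section 3 sets out the framework, and section 4 proves the main theorem. Section 5 treats discarded data and discusses the assumptions. Section 6 concludes.

## 2. An Example

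**2.1. Recursive Learning.** Consider a variant of the economy in [21]. Unemployment $u_t$ and inflation $y_t$ satisfy

$$u_t=u^*-(y_t-x_t^e)+v_{1t},\qquad y_t=x_t+\mu+v_{2t},$$

where the shocks are independent standard normals. The government sets the target $x_t$, but overlooks a control bias $\mu>0$. The public does not, so $x_t^e=x_t+\mu$. The instrument saturates: a target outside a large interval $[-B,B]$ acts like the nearest endpoint.

The government believes that $u_t=g-y_t+v_{1t}$ and $y_t=x_t+v_{2t}$. It estimates $g$ and minimizes $\mathsf E(u_t^2+y_t^2)$, which gives $x=g/2$. Its model predicts that $(u_t+y_t,\,y_t)$ has mean $(2x,x)$ and identity covariance. For $|x|\le B$ the true mean is $(u^*+x+\mu,\,x+\mu)$. The relative entropy between the data and the model is therefore

$$\tfrac12\big[(u^*+\mu-x)^2+\mu^2\big]. \tag{2.1}$$

Least squares moves the model until its error is orthogonal to $(2,1)$. There is a unique self-confirming equilibrium, $x=u^*+3\mu/2$, and it is globally stable under the mean learning dynamics.

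**2.2. Model validation.** Now let the government refit only when relative entropy exceeds its value at the last refit by more than $\rho$. By Corollary 4.3 below, it spends almost all of its time near

$$x=u^*+\mu,$$

the minimizer of (2.1). This holds for every $\rho\ge0$, although the data generated by this policy would on average lead the government to revise its estimate.

**2.3. Observations.** A model fitted during an unusual episode receives a high reference value, and so lasts a long time. Among models with the same high reference value, those that fit their own data better last much longer. Ever more unusual episodes occur as time passes, and this advantage grows without bound. Estimation supplies the candidates, but survival decides which of them is usually in force.

## 3. A General Framework

**3.1. Recursive Learning.** The agent observes $X_t\in\mathbb R^n$, where $n=d+k$ and $d,k\ge1$. Write $y=(y^\parallel,y^\perp)\in\mathbb R^d\times\mathbb R^k$, and identify $\gamma\in\mathbb R^d$ with $(\gamma,0)$. Model $\gamma$ says that the data are i.i.d. with law $Q_\gamma=\mathcal N(\gamma,\mathrm{Id})$. Any Gaussian model with known nonsingular covariance and $k$ independent linear restrictions on its mean has this form in suitable coordinates.

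Let $\gamma_t$ be the model in force at the end of period $t$, and let $\mathcal F_t$ be the history through $t$. The data obey

$$X_t=m(\gamma_{t-1},Z_t)+\xi_t,$$

where $m$ incorporates the agent's policy rule and $Z_t$ is a state that he omits.

**Assumption 3.1.**

1. *$m$ is bounded, and continuous in $\gamma$.*
2. *$Z_t$ takes finitely many values, and $\mathsf P(Z_t=z\mid\mathcal F_{t-1})\ge p_0>0$ for each of them.*
3. *$\xi_t$ is standard normal and independent of $(\mathcal F_{t-1},Z_t)$.*

This assumption is maintained throughout. Subject to (2), the omitted state may depend on the history in any way.

Fix a gain $a\in(0,1)$, and put

$$b=1-a,\qquad v=\frac{a^2}{1-b^2}=\frac{1-b}{1+b}.$$

Starting from a given $M_0$, the agent computes the discounted mean

$$M_t=bM_{t-1}+aX_t,\qquad M_t=(\beta_t,\zeta_t)\in\mathbb R^d\times\mathbb R^k .$$

Let $U_t=\sum_{j<t}ab^j\xi_{t-j}$ and $C_0=\max(|M_0|,\sup|m|)$. However the models are chosen,

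$$|M_t-U_t|\le C_0,\qquad U_t\sim\mathcal N\big(0,v(1-b^{2t})\mathrm{Id}\big), \tag{3.1}$$

and the processes $U^\parallel$ and $U^\perp$ are independent.

Recursive learning sets $\gamma_t=\beta_t$. Since $M_t$ is bounded in probability and receives a fresh normal shock each period, learning satisfies

$$\liminf_{t\to\infty}\frac1t\sum_{s<t}\mathsf P(\gamma_s\in O)>0\quad\text{for every nonempty open }O\subset\mathbb R^d. \tag{3.2}$$

If there is no omitted state, we write $m(\gamma)$. A *self-confirming equilibrium* is then a solution of $m^\parallel(\gamma^e)=\gamma^e$. One exists by Brouwer's theorem.

**3.2. Validation Dynamics.** Cho and Kasa leave the smoothing of the empirical distribution unspecified. Since the covariance is known, we use $\mathcal N(M_t,\mathrm{Id})$. Its relative entropy with respect to $Q_\gamma$ is $|M_t-\gamma|^2/2$. This is minimized at $\gamma=\beta_t$, with value $|\zeta_t|^2/2$.

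Write the reference value as $R_t^2/2$, and call $R_t$ the *tolerance*. Start from $(\gamma_0,R_0)=(\beta_0,|\zeta_0|)$. With threshold $\rho\ge0$, the rule (3.19)–(3.20) of [3] becomes

$$(\gamma_t,R_t)=\begin{cases}(\gamma_{t-1},R_{t-1})&\text{if }|M_t-\gamma_{t-1}|^2\le R_{t-1}^2+2\rho,\\[2pt] (\beta_t,|\zeta_t|)&\text{otherwise.}\end{cases} \tag{3.3}$$

In the second case the old model is *rejected* and a new one is *adopted*. A model's *lifetime* $\tau$ is the time from its adoption to its rejection. Here old data are retained after a rejection. This is one of the two conventions in [3], and section 5.1 treats the other.

Define

$$c(\gamma)=\max_z|m(\gamma,z)-\gamma|,\qquad c_*=\min_\gamma c(\gamma),\qquad h=\sup_{\gamma,z}|m^\perp(\gamma,z)|.$$

The function $c$ is continuous and tends to infinity with $|\gamma|$. Its minimizers are the solutions of (1.1), and (1.2) says that $h>c_*$.

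## 4. Results

We use two standard bounds. If $W$ is standard normal in $\mathbb R^\nu$ and $y\ge0$, then

$$\mathsf P(|W|\ge y)\le C_\nu(1+y)^\nu e^{-y^2/2},\qquad \mathsf P(W_1\ge y)\ge \frac{e^{-y^2/2}}{C_\nu(1+y)}. \tag{4.1}$$

Put $G(x)=\exp(x_+^2/2v)$, where $x_+=\max(x,0)$.

We begin with escape times, where the effect of the reference value is easiest to see.

**Proposition 4.1.** *Suppose there is no omitted state. Let $\gamma^e$ be a self-confirming equilibrium with $m^\perp(\gamma^e)\ne0$, and let $M_0=m(\gamma^e)$. For all $\rho,\delta,S>0$, the validation dynamics satisfy*

$$\lim_{a\to0}\mathsf P\big(|\gamma_t-\gamma^e|<\delta\ \text{ for all }t\le e^{S/a}\big)=1 .$$

*Under recursive learning the limit is $0$ for all sufficiently large $S$.*

*Proof.* We apply the usual exit argument [10] to successive models. Put

$$r_0=|m^\perp(\gamma^e)|,\qquad \omega=(m(\gamma^e)-\gamma^e)/r_0,\qquad r_i=(r_0^2+2i\rho)^{1/2},\qquad \Lambda_i=r_{i+1}-r_0 .$$

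We claim that, in probability, the value of $M$ at the $i$-th adoption tends to $\gamma^e+r_i\omega$, and the ensuing lifetime satisfies $2v\log\tau_i\to\Lambda_i^2$. This suffices, because $\Lambda_i\to\infty$ and $2v/a\to1$.

The first part of the claim holds for $i=0$. Assume it for $i$, and condition on the history at adoption. The acceptance region is a ball with center $\gamma^e+o(1)$ and radius $r_{i+1}+o(1)$. At age $j$, $M$ is the sum of a deterministic part, within $r_i+o(1)$ of $\gamma^e$, and a centered normal vector $Y_j$ with covariance at most $v\,\mathrm{Id}$.

Fix a small $\epsilon>0$, and then a large $T$. A union bound rules out rejection before age $T/a$, with probability tending to one. After that age the deterministic part is within $\epsilon$ of $m(\gamma^e)$. Let $T_\pm=G(\Lambda_i\pm2\epsilon)$. Union bounds also give, with probability tending to one,

$$\max_{j\le T_-}|Y_j|<\Lambda_i-\tfrac32\epsilon,\qquad \max_{j\le T_+}|Y_j|<\Lambda_i+3\epsilon .$$

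The first inequality implies $\tau_i>T_-$.

In any block of $\lceil T/a\rceil$ periods, a rejection occurs if the block's shocks contribute more than $\Lambda_i+\epsilon$ to $\omega\cdot M$. This contribution has variance at least $v(1-e^{-2T})$. By (4.1), $\tau_i<T_+$ with probability tending to one.

Thus at rejection $|M-m(\gamma^e)|\le\Lambda_i+4\epsilon$ and $|M-\gamma^e|\ge r_{i+1}-o(1)$. Since $r_0>0$, these inequalities confine $M$ to a neighborhood of $\gamma^e+r_{i+1}\omega$ that shrinks with $\epsilon$. This proves the claim.

Under learning, an escape occurs within $\lceil1/a\rceil$ periods if their shocks contribute more than $2|\gamma^e|+2\delta+C_0$ to the first coordinate of $\beta$. This has probability at least $e^{-C/a}$, with $C$ independent of $a$. Any $S>C$ will do. *Q.E.D.*

Each rejection in this proof returns almost the same model with a higher tolerance. The main theorem describes what happens once tolerances have become large. Let

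$$B_t^\epsilon=\#\{0\le s<t:\ c(\gamma_s)\ge c_*+\epsilon\}.$$

**Theorem 4.2.** *Let Assumption 3.1 hold. Fix any $a\in(0,1)$, $\rho\ge0$ and $M_0$, and let $\gamma_t$ follow (3.3).*

*(i) If $h>c_*$, then for every $\epsilon>0$ there is $\kappa>0$ such that*

$$\mathsf E B_t^\epsilon\le t\exp\big(-\kappa\sqrt{\log t}\,\big)$$

*for all large $t$. Moreover, $B^\epsilon_t/t\to0$ almost surely.*

*(ii) If $h<c_*$, then (3.2) holds, so that no model is selected.*

**Corollary 4.3.** *Suppose there is no omitted state.*

*(i) If some self-confirming equilibrium does not minimize $c$, the conclusion of Theorem 4.2(i) holds.*

*(ii) Suppose that a rational expectations equilibrium $m(\gamma)=\gamma$ exists, and that $m^\perp$ is not identically zero. Then the fraction of time spent in any neighborhood of the set of these equilibria tends to one almost surely, whether or not they are stable under learning.*

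*Proof.* In (i), $h\ge|m^\perp(\gamma^e)|=c(\gamma^e)>c_*$. In (ii), $h>0=c_*$. *Q.E.D.*

The idea behind the theorem is as follows. A model adopted with tolerance $x$ lasts about $G(x-c(\gamma))$ periods, so among models of equal tolerance the minimax ones last longest. We must show that they are adopted nearly as often as their rivals, and that the rivals do not receive much higher tolerances. Feedback prevents us from computing adoption rates directly. We therefore compare them by changing only the last shock before an adoption.

For the rest of this section $a$ and $\rho$ are fixed. Constants $C$, and the meaning of "large $x$", may depend on fixed parameters such as $\epsilon$. They never depend on $t$ or on the history.

**Lemma 4.4.** *Suppose $\gamma$ has just been adopted with tolerance $R$, and put $\Lambda=R-c(\gamma)$. Conditionally on the history:*

*(a) $\mathsf E\tau\le(R+2)^CG(\Lambda)$;*

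*(b) if $y$ is large and $\Lambda\ge y$, then $\mathsf P(\tau\ge G(y)/y^{n+1})\ge1/2$.*

*Proof.* (a) Choose $z$ and a unit vector $\omega$ with $\omega\cdot(m(\gamma,z)-\gamma)=c(\gamma)$. Let $w$ be the least integer with $b^w\le(R+2)^{-2}$. While the model survives,

$$|M_s-\gamma|\le\tilde R:=(R^2+2\rho)^{1/2}\le R+C/(R+2).$$

If the next $w$ states equal $z$ and no rejection intervenes, then

$$\omega\cdot(M_{s+w}-\gamma)\ge-b^w\tilde R+(1-b^w)\min(c(\gamma),R)+Y,$$

where $Y\sim\mathcal N(0,v(1-b^{2w}))$ is the contribution of the new shocks. A rejection therefore occurs by $s+w$ if, in addition, $Y>\Lambda_++C/(R+2)$.

By Assumption 3.1 and successive conditioning, the joint event has probability at least $p_0^w$ times that of the event concerning $Y$. Since $w\le C\log(R+2)$, (4.1) bounds this below by $(R+2)^{-C}/G(\Lambda)$. Applying the bound to successive blocks proves (a).

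(b) At age $j$,

$$|M-\gamma|\le b^jR+(1-b^j)c(\gamma)+|Y_j|,\qquad Y_j\sim\mathcal N(0,v(1-b^{2j})\mathrm{Id}).$$

Rejection requires $|Y_j|>(1-b^j)y$. The square of this bound, divided by the variance, is $y^2(1-b^j)/(v(1+b^j))$. It is always at least $y^2$, and it is at least $(y^2-2)/v$ once $b^j\le y^{-2}$. Hence

$$\mathsf P(\tau\le T)\le Cy^n\big(e^{-y^2/2}\log y+T/G(y)\big).$$

Take $T=G(y)/y^{n+1}$. *Q.E.D.*

We next dispose of models with very large coefficients. Put

$$A=2+(C_0+1)/v,\qquad K=C_0+2+vA,\qquad\mathcal K=\{\gamma:c(\gamma)\le K\}.$$

The set $\mathcal K$ is compact, and $K>c_*+1$ because $c_*\le c(0)\le C_0$. Let $D$ be its diameter. Call date $s$ *exceptional for $x$* if $|\zeta_s|\ge x$ and at least one of the following holds:

- (E1) $|\beta_{s-1}|>x^{2/3}$;
- (E2) $\gamma_{s-1}\notin\mathcal K$ and $R_{s-1}\ge x-1$.

**Lemma 4.5.** *For large $x$ and all $t$:*

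*(a) $\sum_{s\le t}\mathsf P(\gamma_s\notin\mathcal K,\ R_s\ge x-1)\le te^{-Ax}$;*

*(b) the expected number of exceptional dates $s\le t$ is at most $te^{-x}/G(x)$.*

*Proof.* (a) The initial model does not contribute when $x$ is large. By (3.1), an adoption at a given date with tolerance in $[j,j+1)$ has probability at most $C(1+j)^n/G(j-C_0)$. By Lemma 4.4(a), the sum is at most

$$t\sum_{j\ge x-2}(j+3)^C\,\frac{G(j+1-K)}{G(j-C_0)}.$$

For large $j$ the ratio is at most $Ce^{-(A+1/v)j}$, which proves (a).

(b) Since $U^\parallel$ and $U^\perp$ are independent, a date is exceptional through (E1) with probability at most

$$\frac{Cx^{2n}}{G(x^{2/3}-C_0)\,G(x-C_0)}=o\big(e^{-x}/G(x)\big).$$

For (E2), let $w$ be the least integer with $b^wx^2\le1$, and let $s'$ be the adoption date of $\gamma_{s-1}$.

*Case 1: $s'\ge s-w$.* Both $|U^\perp_{s'}|$ and $|U^\perp_s|$ are at least $x-1-C_0$. For fixed $s'<s$, the covariance matrix of this pair has norm at most $v(1+b)$. Summing over $s'$, the probability is at most

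$$Cwx^{2n}\exp\left(-\frac{(x-1-C_0)^2}{v(1+b)}\right).$$

This is $o(e^{-x}/G(x))$, since $1+b<2$.

*Case 2: $s'<s-w$.* The event in (a) holds at date $s-w$. We may ignore the event $|U^\perp_{s-w}|>x^2$, whose probability is $o(e^{-x}/G(x))$. Outside it,

$$|U_s^\perp-b^wU^\perp_{s-w}|\ge x-C_0-1 .$$

The vector on the left is independent of $\mathcal F_{s-w}$. By (a), the sum of these probabilities over $s\le t$ is at most

$$te^{-Ax}\,\frac{Cx^n}{G(x-C_0-1)}\le \frac{Ctx^ne^{-2x}}{G(x)}.$$

Adding the contributions proves (b). *Q.E.D.*

Given $(\mathcal F_{s-1},Z_s)$, the vectors $\beta_s$ and $\zeta_s$ are independent and normal, with covariance $a^2\mathrm{Id}$. The next lemma controls the conditional law of $|\zeta_s|^2$. It also holds when $a=1$ and $b=0$.

**Lemma 4.6.** *Let $V=|y+aW|^2$, with $y\in\mathbb R^k$ and $W$ standard normal. Let $u\ge1$ and $\ell\ge0$.*

*(a) $\mathsf P(V>u+\ell)\ge e^{-C\ell}\,\mathsf P(V>u)$, uniformly in $y$.*

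*(b) If $u$ is large and $|y|\le b\sqrt u+C_0$, then $\mathsf P(V>u+\ell)\le e^{-\ell/4a}\,\mathsf P(V>u)$.*

*Proof.* The density $f(q)$ of $V$ is proportional to $q^{k/2-1}e^{-q/2a^2}\psi(|y|\sqrt q/a^2)$. Here $\psi(r)$ is the average of $\cosh(r\omega_1)$ over unit vectors $\omega$, so $0\le\psi'\le\psi$. Therefore

$$(\log f)'(q)=\frac{k-2}{2q}-\frac1{2a^2}+\vartheta\,\frac{|y|}{2a^2\sqrt q},\qquad\vartheta\in[0,1].$$

For $q\ge u$ this is at least $-C$. Under the hypotheses of (b) it is at most $-1/(4a)$. Integrate the resulting bounds on $f(q+\ell)/f(q)$. *Q.E.D.*

Let $N_t(x)$ be the expected number of adoptions at dates $1,\dots,t$ with tolerance at least $x$ and model in $\mathcal K$. For $\epsilon\in(0,1)$, let $N_t^\epsilon(x)$ be the expected number of these that have $c(\gamma)<c_*+\epsilon$.

**Lemma 4.7.** *There are $\ell>0$ and $\theta\in(0,1)$ such that, for each $\epsilon\in(0,1)$, large $x$ and all $t$,*

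$$N_t^\epsilon(x)\le4+\frac{4tx^{n+1}}{G(x-c_*-\epsilon)}, \tag{4.2}$$

$$N_t(x)\le e^{Cx^{2/3}}N_t^\epsilon(x)+\frac{te^{-x}}{G(x)}, \tag{4.3}$$

$$N_t\big(\sqrt{x^2+\ell}\,\big)\le\theta N_t(x)+\frac{te^{-x}}{G(x)}. \tag{4.4}$$

*Proof.* Lifetimes do not overlap, so the sum of $\min(\tau,t)$ over all adoptions by date $t$ is at most $2t$. By Lemma 4.4(b), each adoption counted in $N_t^\epsilon(x)$ contributes at least $\frac12\min\{t,\ G(x-c_*-\epsilon)/x^{n+1}\}$ in conditional expectation. This gives (4.2).

For (4.3), condition on $(\mathcal F_{s-1},Z_s)$. If (E1) or (E2) holds, any adoption at $s$ counted in $N_t(x)$ is exceptional, and Lemma 4.5(b) applies. Suppose neither holds. The mean of $\beta_s$ then has norm at most $x^{2/3}+C_0$, so its density varies over $\mathcal K$ by a factor of at most $e^{Cx^{2/3}}$. Consequently

$$\mathsf P(\beta_s\in\mathcal K)\le e^{Cx^{2/3}}\,\mathsf P(c(\beta_s)<c_*+\epsilon). \tag{4.5}$$

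If $R_{s-1}<x-1$, then $|\zeta_s|\ge x$ forces a rejection whatever $\beta_s$ is. Independence and (4.5) then compare the two adoption probabilities.

If $R_{s-1}\ge x-1$, then $\gamma_{s-1}\in\mathcal K$. Put $u=\max(x^2,\ R_{s-1}^2+2\rho-D^2)$. An adoption counted in $N_t(x)$ requires $\beta_s\in\mathcal K$ and $|\zeta_s|^2\ge u$. An adoption counted in $N_t^\epsilon(x)$ occurs whenever $c(\beta_s)<c_*+\epsilon$ and $|\zeta_s|^2>u+D^2$. Now (4.5) and Lemma 4.6(a) give the comparison. Taking expectations and summing over $s$ proves (4.3).

For (4.4), take $\ell>2\rho$. Classify the adoptions counted on the left by the model they replace.

*Case 1: $R_{s-1}<x$.* Put $u=x^2+2\rho$. Then $|\zeta_{s-1}|^2\le u$, so Lemma 4.6(b) gives, conditionally,

$$\mathsf P(\beta_s\in\mathcal K,\ |\zeta_s|^2\ge x^2+\ell)\le e^{-(\ell-2\rho)/4a}\,\mathsf P(\beta_s\in\mathcal K,\ |\zeta_s|^2>u).$$

The last event forces an adoption counted in $N_t(x)$. This case contributes at most $e^{-(\ell-2\rho)/4a}N_t(x)$.

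*Case 2: $R_{s-1}\ge x$ and $\gamma_{s-1}\notin\mathcal K$.* The date is exceptional for $x$.

*Case 3: $R_{s-1}\ge x$ and $\gamma_{s-1}\in\mathcal K$.* The expected number of rejections of such models by date $t$ is at most $N_t(x)$. Condition on $(\mathcal F_{s-1},Z_s)$, and put $\Delta=|\beta_s-\gamma_{s-1}|$. Whatever the mean of $\beta_s$,

$$\mathsf P(\Delta>D)\ge p:=\mathsf P(aW_1>D)>0.$$

Since $\zeta_s$ is independent of $\Delta$, the probability of rejection given $\Delta$ is nondecreasing in $\Delta$. Two nondecreasing functions of one random variable have nonnegative covariance. Hence

$$\mathsf P(\text{rejection},\ \Delta>D)\ge p\,\mathsf P(\text{rejection}).$$

When $\Delta>D$ the new model lies outside $\mathcal K$. This case contributes at most $(1-p)N_t(x)$.

Choose $\ell$ so large that $\theta=1-p+e^{-(\ell-2\rho)/4a}<1$. *Q.E.D.*

The last lemma shows how feedback helps to create high tolerances. During a run of large shocks the agent is refitting constantly, and he may hold a policy that enlarges the residual further.

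**Lemma 4.8.** *There is $C_1$ with the following property. For every $\eta\in(0,1/2)$ and large $x$, there is an integer $w\le C\log x$ such that, whenever $R_s\le\eta x$ and $|M_s|^2\le\eta x$,*

$$\mathsf P\big(\text{adoption at }s+w,\ R_{s+w}\ge x,\ c(\gamma_{s+w})<c_*+\eta\ \big|\ \mathcal F_s\big)\ge\frac{e^{(h/v-C_1\eta)x}}{G(x)} .$$

*Proof.* Choose $\gamma^\sharp$, $z^\sharp$ and a unit vector $\omega\in\mathbb R^k$ with $\omega\cdot m^\perp(\gamma^\sharp,z^\sharp)>h-\eta$. Let $\gamma^\circ$ minimize $c$. Let $w$ be the least integer with $b^wx\le1$, and put $x_j=b^{w-j}(x+1/x)$. Consider the histories on which

- $Z_{s+j}=z^\sharp$ for $1\le j\le w$;
- $M_{s+j}$ is within $1/x$ of $(\gamma^\sharp,x_j\omega)$ for $1\le j<w$;
- $M_{s+w}$ is within $1/x$ of $(\gamma^\circ,x_w\omega)$.

On them, $R_{s+j-1}\le\max(\eta x,\ bx_j+1/x)$. For large $x$, a rejection therefore occurs at every $j$ with $x_j\ge2\eta x$. In particular, the required adoption occurs at $j=w$.

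Write $m_j=m(\gamma_{s+j-1},z^\sharp)$. By continuity, $\omega\cdot m_j^\perp\ge h-\eta$ whenever $x_{j-1}\ge2\eta x$. The remaining $x_j$ sum to at most $2\eta x/(ab)$, and for them $\omega\cdot m_j^\perp\ge-h$.

The shocks along these histories are $\xi_{s+j}=(M_{s+j}-bM_{s+j-1})/a-m_j$. The first satisfies $|\xi_{s+1}|^2\le2\eta x/a^2+O(1)$. For $j\ge2$,

$$\xi_{s+j}^\parallel=O(1),\qquad \xi^\perp_{s+j}=(1+b)x_j\omega-m_j^\perp+O(1/x).$$

Summing geometric series gives $(1+b)^2\sum_j x_j^2=x^2/v+O(1)$ and $(1+b)\sum_j x_j=x/v+O(1)$. Hence

$$\frac12\sum_{j=1}^w|\xi_{s+j}|^2\le\frac{x^2}{2v}-\frac{hx}{v}+C'\eta x+O(\log x).$$

Here $C'$ does not depend on $\eta$, although the $O(\cdot)$ terms may.

Integrate the normal densities over these histories. The volumes of the $w$ balls, the normalizing constants and the factor $p_0^w$ together contribute $\exp(-O(\log^2x))$. The lemma follows with $C_1=C'+1$. *Q.E.D.*

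*Proof of Theorem 4.2.* (i) We may assume $\epsilon<1$. Put $\delta=\epsilon/3$ and

$$\bar x=c_*+\sqrt{2v\log t},$$

so that $G(\bar x-c_*)=t$ and $t\le G(\bar x)\le te^{c_*\bar x/v}$. Call a set of dates $s<t$ *negligible* if its expected size is at most $te^{-\kappa\bar x}$ for some $\kappa>0$ and all large $t$.

*Step 1. Low tolerances are negligible.* Let $L$ be the expected number of dates $s<t$ with $R_s\le\eta\bar x$ and $|M_s|^2\le\eta\bar x$. Distinct dates $s$ give distinct dates $s+w\le2t$. Lemma 4.8 and (4.2) therefore imply

$$L\,\frac{e^{(h/v-C_1\eta)\bar x}}{G(\bar x)}\le N_{2t}^\eta(\bar x)\le e^{(\eta/v+o(1))\bar x}.$$

Thus

$$L\le t\exp\left(-\Big[\frac{h-c_*-\eta}{v}-C_1\eta-o(1)\Big]\bar x\right).$$

Because $h>c_*$, we can fix $\eta>0$ for which the bracket has a positive limit. By (3.1), $\mathsf P(|M_s|^2>\eta\bar x)\le e^{-\eta\bar x/3v}$ for large $t$. So the dates with $R_s\le\eta\bar x$ are negligible.

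By Lemma 4.5(a), the dates with $R_s>\eta\bar x$ and $\gamma_s\notin\mathcal K$ are also negligible.

*Step 2. Very high tolerances are negligible.* Apply (4.2) and (4.3) with a sufficiently small value in place of $\epsilon$. For every $\sigma>0$ and all large $t$, this gives

$$N_t(y)\le\frac{te^{\sigma y}}{G(y-c_*)}\qquad\text{for }\eta\bar x\le y\le\bar x. \tag{4.6}$$

In particular $N_t(\bar x)\le e^{\sigma\bar x}$. Iterating (4.4) $\lfloor2\delta\bar x/\ell\rfloor$ times yields

$$N_t(\bar x+\delta)\le\theta^{\lfloor2\delta\bar x/\ell\rfloor}e^{\sigma\bar x}+\frac{e^{-\bar x}}{1-\theta}.$$

For small $\sigma$ this decays exponentially in $\bar x$. Each model occupies at most $t$ of the dates in question. Hence the dates with $\gamma_s\in\mathcal K$ and $R_s\ge\bar x+\delta$ are negligible.

*Step 3. At the remaining tolerances, inferior models are negligible.* Cover $[\eta\bar x,\bar x+\delta)$ by $O(\bar x)$ intervals $[y,y+\delta)$ with $\eta\bar x\le y\le\bar x$. Consider the models in $\mathcal K$ that have $c(\gamma)\ge c_*+3\delta$ and tolerance in one such interval. By Lemma 4.4(a) and (4.6), their expected total lifetime is at most

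$$N_t(y)\,(y+3)^C\,G(y-c_*-2\delta)\le t\,e^{(\sigma-2\delta/v+o(1))y}.$$

Take $\sigma<\delta/v$ and sum over the intervals.

The three steps cover every date counted in $B_t^\epsilon$, which proves the bound on its expectation. It follows that $\sum_j\mathsf EB^\epsilon_{2^j}/2^j<\infty$, so $B^\epsilon_{2^j}/2^j\to0$ almost surely. Since $B_t^\epsilon$ is nondecreasing in $t$, also $B_t^\epsilon/t\to0$.

(ii) Put $\delta=(c_*-h)/3$. From some date $s_0$ on,

$$|\zeta_s-U_s^\perp|\le h+b^s|M_0|\le h+\delta.$$

By Lemma 4.4(a), the models adopted between $s_0$ and $t$ with tolerance at least $x$ have expected total lifetime at most

$$t\sum_{y\in\{x,\,x+\delta,\,\dots\}}(y+2)^C\,\frac{G(y-h-2\delta)}{G(y-h-\delta)}.$$

The sum tends to zero as $x\to\infty$. Models adopted before $s_0$ have finite lifetimes, so they occupy a vanishing expected fraction of dates.

By this and (3.1), there is an $x$ such that the expected fraction of dates with $R_s\le x$ and $|M_s|\le x$ is eventually at least $1/2$. After any such date, the event $\{|\zeta_{s+1}|^2>x^2+2\rho,\ \beta_{s+1}\in O\}$ has conditional probability bounded away from zero. It implies $\gamma_{s+1}\in O$. *Q.E.D.*

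## 5. Discussion and Extensions

**5.1. Discarding old data.** Under the other convention in [3], the agent drops all observations generated under previous models. When the current model has age $j\ge1$, he applies (3.3) to

$$M_t=\frac{a}{1-b^j}\sum_{i=0}^{j-1}b^iX_{t-i}, \tag{5.1}$$

where we have normalized the weights to sum to one. High tolerances are now easier to acquire, because a model can be fitted to a short sample. As a result, selection takes place on the exponential time scale of escape dynamics, and $h$ plays no role.

**Theorem 5.1.** *Let Assumption 3.1 hold with $m$, $p_0$ and $(\gamma_0,R_0)$ fixed. Let the agent use (5.1), and put $t=\lceil e^{S/a}\rceil$. For every $\epsilon>0$,*

$$\lim_{S\to\infty}\ \limsup_{(a,\rho)\to(0,0)}\ \frac{\mathsf EB_t^\epsilon}{t}=0 .$$

*Proof.* Put $\lambda=\sqrt S$, $\delta=\epsilon/4$ and $x=\lambda+c_*+2\delta$. Take $\lambda$ large and $\rho\le1$. In this proof, constants $C$ do not depend on $a$, $\rho$ or $\lambda$.

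At age $j$, $M$ is a weighted average of values $m(\gamma,z)$ plus a vector $Y_j\sim\mathcal N(0,v_j\mathrm{Id})$, where

$$v\le v_j=v\,\frac{1+b^j}{1-b^j}\le v+\frac1j .$$

Fix $J\ge1$. For $j\le J/a$ we have $v_j\le(1+J)/j$, and for each $j$ we have $v_j\to1/j$ as $a\to0$. Dominated convergence gives, for $y\ge1$ and $i\in\{1,2\}$,

$$\lim_{a\to0}\sum_{i\le j\le J/a}\mathsf P(|Y_j|\ge y)=\sum_{j\ge i}\mathsf P(|W|\ge y\sqrt j)\le Cy^ne^{-iy^2/2}. \tag{5.2}$$

Let $H$ be the maximum of $x$ and all tolerances so far. A *surge* occurs when $|\zeta|^2>H^2+2\rho$ at age one. It forces a rejection. Call it a *success* if the new model has $c(\gamma)<c_*+\delta$. Stop at the first success, or when $H$ first exceeds $x+\delta$.

At age one, $\beta$ and $\zeta$ are conditionally independent normal vectors with bounded means and identity covariance. So a surge is a success with conditional probability at least some $p>0$ that does not depend on $a$, $\rho$ or $\lambda$. Before stopping, each model ends in a surge with probability at least $q=e^{-(x+C)^2/2}$. Hence the expected number of surges up to stopping is at most $1/p$. The expected number of models used before stopping is at most $1/(pq)$.

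*Step 1. A success is likely to survive to date $t$.* Its rejection at age $j$ requires $|Y_j|>\lambda+\delta$. Choose $J$ with $(\lambda+\delta)^2>\lambda^2(1+2/J)$. For $j>J/a$ we have $v_j\le v(1+2/J)$, so the sum of these probabilities over $J/a<j\le t$ tends to zero with $a$. By (5.2), the limit of the remaining sum vanishes as $\lambda\to\infty$.

*Step 2. Stopping by date $t$ without a success is unlikely.* It requires $H^2$ to increase by more than $2\delta x$. There are three sources of increase.

First, a rejection at age one raises $H^2$ by at most $2\rho$, plus an overshoot if it is a surge. By Lemma 4.6(b) with $a=1$, the overshoot has conditional mean at most $4$. The overshoots therefore total more than $\delta x$ with probability at most $4/(p\delta x)$.

Second, a rejection at an age $2\le j\le1/a$ raises $H$ only if $|Y_j|\ge x-C_0$. By (5.2), the limiting probability that this happens before stopping is at most $Cx^ne^{-(x-C_0)^2}/(pq)$. This vanishes as $\lambda\to\infty$.

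Third, at ages $j>1/a$ the newest observation has weight at most $2a$. A rejection by date $t$ then gives a tolerance of at most

$$(H^2+2\rho)^{1/2}+2a\max_{s\le t}|X_s| .$$

The maximum is $O(a^{-1/2})$ in probability. For fixed $\lambda$ the number of models used before stopping is bounded in probability. So these increases, together with all the terms $2\rho$, tend to zero in probability as $(a,\rho)\to(0,0)$.

The limiting probability of stopping without a success therefore vanishes as $\lambda\to\infty$.

*Step 3. Inferior models used before stopping are short-lived.* Such a model has $R\le x+\delta$ and $c(\gamma)\ge c_*+4\delta$. Let $w$ be the least integer with $b^w\le x^{-2}$, so that $w\le Ca^{-1}\log\lambda$. After any $w$ further periods, the older data have total weight at most $b^w$ in (5.1).

Choose $z$ and $\omega$ as in Lemma 4.4(a). Suppose those $w$ states all equal $z$. A rejection then occurs if the normalized weighted average of the $w$ shocks exceeds, in direction $\omega$, the level $x+\delta+C/x-c(\gamma)$. For large $\lambda$ this level is at most $\lambda-\delta/2$. The average has variance $v_w\ge v$, so as $a\to0$,

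$$\mathsf E\tau\le\exp\left(\frac{(\lambda-\delta/2)^2+C\log\lambda+o(1)}{a}\right).$$

For large $\lambda$ this is $o(t)$. These models thus occupy $o(t)/(pq)$ dates in expectation.

Every other date counted in $B^\epsilon_t$ follows either a stop without success or the rejection of the first success. Steps 1 and 2 bound the probabilities of those events. *Q.E.D.*

**5.2. Robustness without an adversary.** The selected model depends on which omitted states are possible, and not on their probabilities. A model with a high tolerance is rejected so rarely that the worst state has ample opportunity to coincide with a run of bad shocks. The passage of time thus does the work of the malevolent player in [13] and in section 5.2 of [3]. The robustness obtained concerns statistical fit, and we make no claim about welfare.

The results have definite limits. The proofs use Gaussian tails and a test based on the correct covariance, so other shock distributions may lead to another criterion, or to none. The bound in Theorem 4.2 is asymptotic and gives no useful guarantee over a few decades of data. Every model is eventually rejected, so the conclusions concern time averages. The boundary case $h=c_*$ is not settled when data are retained. Finally, everything depends on the reference value. Our results do not apply to the example in section 2 of [3], which uses none, or to the test in [4].

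## 6. Concluding Remarks

Judging a model against its own in-sample fit looks like an innocent allowance for misspecification. In the Gaussian economies studied here, it changes what is learned. Under (1.2), recursive learning keeps fluctuating, while validation concentrates on the models whose worst-case fit to their own consequences is best. Self-confirming equilibrium is then not, in general, the right long-run prediction for an agent who tests in this way.

Two questions seem most important for further work. One is which criterion replaces (1.1) when variances and lag coefficients are also estimated. The other is whether raising the reference value on a deliberate schedule can produce the same selection at a practical speed.
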